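# Learning When to Update on Arbitrary Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model degrades as it ages, and refreshing it is costly. The timing bandit of Lin, Su, Wang and Chen learns the best of $K$ update intervals when degradation costs are independent and their law depends only on age. We remove every statistical assumption on the costs, and we compete with any finite family of update rules, including rules triggered by observed context. The minimax regret turns out to be governed by how long a rule runs before its age coincides with that of another rule. For every stationary ergodic or periodic family with finite *isolation time* $\kappa$, the regret is $\tilde\Theta(\sqrt{\kappa T})$ beyond an explicit horizon. For the $K$ fixed intervals it is $K^{1+o(1)}\sqrt T$ up to logarithms, whereas earlier methods give $\mathrm{poly}(K)\,T^{2/3}$ or $e^{O(K)}\sqrt T$. For arbitrary families, a fixed-point equation determines the growth in $T$, and every exponent between $1/2$ and $2/3$ occurs. One algorithm attains all these bounds, and it needs no advance knowledge of when the rules will update.

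## 1 Introduction

Prediction models, digital twins and remote monitors all become less accurate as they age. An operator must weigh this loss against the price of a refresh, usually without knowing how quickly the loss grows.

Lin, Su, Wang and Chen [1] formulated this problem as a *timing bandit*. They obtained $\tilde O(\sqrt T)$ regret against the best fixed interval, for costs that are independent across slots and identically distributed at each age. They also pointed out that real degradation is correlated, non-stationary and driven by context, and they left these cases open. Their own trace experiment uses a benchmark that needs no statistical model: the best fixed interval on the realized trace. We ask what it costs to compete with this benchmark, and with richer ones, on *every* trace.

The obstacle is that age is a state. The learner sees only the cost of its current age, and it cannot jump to the age that another rule would have. Changing rules therefore resembles a switching cost, and bandits with switching costs have regret $\tilde\Theta(T^{2/3})$ [5]. However, two rules sometimes have the same age in the same slot, and the learner can then pass between them for free. We show that the pattern of these *meetings* determines the regret. Our **contributions** are as follows.

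▷ In Sec. 4, we introduce the isolation of a family of rules. For a subfamily, add up the times that its members wait to meet another member. The isolation time $\kappa$ is the largest mean of this sum over subfamilies.

▷ In Sec. 5, we give the algorithm Switching at Meetings (SAM). We bound its regret by the isolation for every family and every trace (Theorem 6). We also prove a lower bound in terms of isolation for every family (Theorem 7).

▷ In Sec. 6, we show that the bounds match. Stationary and periodic families have minimax regret $\tilde\Theta(\sqrt{\kappa T})$ (Theorem 8). The $K$ fixed intervals have minimax regret $K^{1+o(1)}\sqrt T$ up to logarithms once $T=\Omega(K^6)$ (Theorem 10). Thus competing with all $K$ intervals is hardly more difficult than competing with the two longest. For arbitrary families, we determine the growth in $T$ (Corollary 11).

## 2 Related Work

**Table 1.** Regret over long horizons, with logarithms omitted.

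| Approach | Costs | Benchmark | Regret |
|---|---|---|---|
| Timing bandit [1] | independent, stationary | fixed intervals | $\sqrt T$ |
| Epochs of length $K$ [2] | constant within an epoch | intervals restarted every epoch | $K\sqrt T$ |
| Batching [3, 4] | arbitrary | fixed intervals | $\mathrm{poly}(K)\,T^{2/3}$ |
| This work | arbitrary | fixed intervals | $K^{1+o(1)}\sqrt T$, tight |
| This work | arbitrary | stationary context-driven rules | $\sqrt{\kappa T}$, tight |

**Multi-armed bandits.** Mini-batching [3] and algorithms for adversarial deterministic MDPs [4] give regret of order $T^{2/3}$. For fixed intervals one can also run EXP3 on batches of length $\mathrm{lcm}(1,\dots,K)$, which gives $e^{O(K)}\sqrt T$. Neu et al. [8] obtain square-root regret in online MDPs under a uniform mixing assumption, which periodic schedules violate.

Two recent papers are close in spirit. Qiao and Wu [6] let the environment dictate when a learner may revise its decision rule, and they characterize regret by the 2-norm of the batch lengths. Their revision times are common to all arms, while each pair of our rules has its own meeting times. Cesa-Bianchi et al. [7] characterize the feedback graphs that allow square-root regret when every switch is charged. They also use chains that preserve the current weights and act on several time scales. Their gain comes from side observations, which our learner lacks.

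We borrow several tools. The quantity $\phi_W$ in Sec. 4 is the weighted Caro–Wei sum familiar from feedback graphs [9]. Delaying the weights until the state has mixed follows [8], and stabilizing them with a log-barrier follows [10]. Our lower bound uses the multi-scale random walk of Dekel, Ding, Koren and Peres [5].

**Age-of-information optimization.** Tripathi and Modiano [2] allow adversarial age costs. They remove the state by freezing the cost function within each epoch and forcing both the learner and the benchmark to update when the epoch ends. Theorem 10 attains essentially their rate without either restriction.

## 3 Model and Problem Formulation

### 3.1 System Model

**Age.** There are $T\ge2$ slots. A *schedule* is a sequence of ages $a_t\in[K]$, where $K\geq 2$. We have $a_{t+1}=1$ if the system is updated at the end of slot $t$, and $a_{t+1}=a_t+1$ otherwise.

**Costs.** As in [1], slot $t$ incurs a degradation cost $g_t(a_t)\in[0,M]$, and an update at age $a$ has a known cost $C(a)\in[0,\bar C]$. Here the array $(g_t(a))$ is arbitrary but fixed in advance. The learner observes only $g_t(a_t)$. This includes the consecutive feedback of [1].

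Put $C(0)=0$. Charging $C(a_t)-C(a_t-1)$ in every slot reproduces the total update cost to within $\bar C$. After rescaling by $M+2\bar C$, we may therefore work with a single loss $\ell_t(a)\in[0,1]$. Conversely, if $\bar C\le M/4$, every such loss array is realized at scale $M/2$ by
$$g_t(a)=M/4+M\ell_t(a)/2-C(a)+C(a-1).$$
Our lower bounds thus hold for every such known update cost.

### 3.2 Problem Formulation

The benchmark is a family of $N\ge2$ update rules. A rule may depend on the calendar, on its own age, and on a context sequence that the learner observes and does not influence. Rule $i$ then generates a schedule $a_t(i)$, which the learner can track online. The fixed interval $k$, for example, generates $a_t(k)=1+((t-1)\bmod k)$. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\ell_t(a_t)-\min_{i\in[N]}\sum_{t\le T}\ell_t(a_t(i)).$$

We write $R^*(T)$ for the minimax regret over loss arrays. If the context is random, the losses may depend on its whole realization, and we average over it. Our upper bounds hold when the schedules are revealed slot by slot, given two tuning parameters. Our lower bounds hold even when the schedules are known in advance.

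The learner can *join* any schedule within $K$ slots, by updating in every slot until that schedule also updates. We therefore let the learner choose its initial age, which changes the regret by at most $K$. After slot $T$, we set all ages to $1$ and all losses to $0$.

**Notation.** Let $\delta=1/(NT)$, $\lambda=\lceil\log_2(NT)\rceil+1$ and $d=\lfloor\log_2T\rfloor+1$. We write $A\lesssim B$ if $A\le c\lambda^cB$ for an absolute constant $c$, and $\tilde\Theta$ refers to this relation.

## 4 Meetings and Isolation

### 4.1 Switching at a Meeting

Rules $i$ and $j$ *meet* in slot $t$ if $a_t(i)=a_t(j)$. Our learner carries a *label* and follows the rule with that label. When two rules meet, it can change from one label to the other without leaving the reference schedules.

Call a way of changing labels *$p$-balanced* if, when the initial label has law $p$, the label has law $p$ at all times. Its expected loss is then exactly the $p$-average of the rules' losses.

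The simplest example is a **swap**: draw $j\sim p$ and switch to $j$ at the first meeting. The flows from $i$ to $j$ and from $j$ to $i$ both equal $p_ip_j$ and occur in the same slot, so they cancel.

### 4.2 Isolation

For $S\subseteq[N]$ with $|S|\ge2$ and $i\in S$, let
$$r_t(i,S)=\min\{u\ge0:\ i\text{ meets another member of }S\text{ in slot }t+u\}.$$
The *isolation* over an interval $E$, truncated at $x>0$, is
$$V(E,x)=\max_{|S|\ge2}\ \sum_{t\in E}\sum_{i\in S}\min\{r_t(i,S),x\}.$$
It is subadditive in $E$ and nondecreasing in $x$, and $V(E,x)/x$ is nonincreasing. The maximum over $S$ is needed because the trace can make all rules outside $S$ too costly to use.

The algorithm works with a weighted version. Fix an integer $n$ with $K\le n\le T/2$. In Lemmas 1–4, $p$ is any distribution on $[N]$ with $\min_i p_i\ge\delta$. For an interval $W$, let $D_W(i)$ be the total weight of the rules that meet $i$ in $W$, including $i$ itself. Define
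$$\phi_W=\sum_i\frac{p_i}{D_W(i)}\ \ge 1,\qquad w_t(p)=\sum_{u=1}^{2n}\big(\phi_{[t,t+u)}-1\big).$$

**Lemma 1.**

(a) If $|W|\le2n$, then $|W|^2(\phi_W-1)\le2\sum_{t\in W}w_t(p)$.

(b) For every interval $E$, $\sum_{t\in E}w_t(p)\le4\lambda V(E,n)$.

(c) If $p'_i/p_i\in[1/2,2]$ for all $i$, then $w_t(p')\le8w_t(p)$.

The proof is in Appendix A. It bounds $\phi_W-1$ by counting the isolated rules in a random subfamily.

## 5 Algorithm and Regret Analysis

### 5.1 The Algorithm: SAM

A swap waits for one particular rule. This is slow, and estimates gathered during long stays on one rule have large variance. SAM adds two designs that change labels as quickly as the meetings permit.

**Shuffle.** A shuffle on an interval $I$ starts by drawing $\gamma$ uniformly from $\{2^{-k}:0\le k<\lambda\}$. With probability $2/3$ the learner starts as a *rider*. Otherwise it takes a uniformly random *seat* in $[0,1)$.

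Each ordered pair $(i,j)$, including $i=j$, is processed once, in the first slot of $I$ in which the two rules meet. Ties are broken lexicographically. The pair receives the next unused subinterval $J_{ij}$ of rule $i$'s copy of $[0,1)$. Its length is
$$s_{ij}=\min\{p_j/\gamma,\ \text{unused length}\}\quad\text{if }p_i\le2\gamma,\qquad s_{ij}=0\quad\text{otherwise}.$$
At most one of the following moves is then made.

- A learner with label $i$ and a seat in $J_{ij}$ becomes a rider with label $j$.
- With probability $p_is_{ij}/(2p_j)\le1$, a rider with label $j$ takes label $i$ and a uniformly random seat in $J_{ij}$.

**Probe.** A probe on an interval $W$ interleaves observation with shuffles at all time scales. Let $z=3\lambda^2$, and draw $U$ uniformly from $\{0,\dots,z^{\lambda+1}-1\}$. Write $t+U$ in base $z$, with the units digit numbered $0$. Slot $t$ is *counted* if digits $1,\dots,\lambda$ are all nonzero. This has probability $\pi=(1-1/z)^\lambda\ge1/2$.

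If $t$ is not counted, let $h\le\lambda$ be the highest position of a zero digit. The $z^h$ slots sharing the value $\lfloor(t+U)/z^h\rfloor$ form a *gap*. The gaps partition the uncounted slots, as in a Cantor set. Cut each gap into $z$ equal *pieces*, and run a fresh shuffle on the part of each piece that lies in $W$. In counted slots, keep the label. The probe outputs the vector
$$X_W(i)=\frac1\pi\sum_{t\in W\text{ counted}}\ell_t(a_t)\,\frac{\mathbf 1\{a_t=a_t(i)\}}{D_{\{t\}}(i)}.$$

**Windows.** Time is cut online into windows. A window $W$ ends as soon as $\phi_W\le21/20$, provided this happens within $n$ slots. Otherwise the window is *long* and lasts $n+K$ slots. In each window, SAM chooses one of four modes uniformly at random: keep the label, swap, shuffle or probe.

If a swap has not met its target in the first $n$ slots of a long window, the learner adopts the target's label anyway and joins that schedule in the remaining $K$ slots. Only then does it leave the reference schedules. The switching time is still symmetric in the two labels, so the swap remains balanced.

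> **Algorithm 1: Switching at Meetings (SAM)**
>
> **Input:** $\theta\ge K$ and an integer $H\ge2n$, where $n=\lceil\sqrt{K\theta}\rceil$.
>
> Set $m=(40\lambda)^3$, $\beta=600mH$, $\eta=\min\{1/\theta,\,1/(2\beta N)\}$ and
> $$\Psi(u)=\eta^{-1}\sum_iu(i)\ln u(i)-\beta\sum_i\ln u(i).$$
> Let $u_{-1},u_0,\nu_1$ be uniform, and draw the first label from $\nu_1$. Treat the loss as $0$ in every slot where all rules have the same age.
>
> For blocks $b=1,\dots,T$:
> 1. Set $p_b=(1-1/T)u_{b-2}+\delta\mathbf 1$. Let $A_b$ be the current label, and put $\rho_b=p_b(A_b)/\nu_b(A_b)$.
> 2. Run $m$ windows with weights $p_b$. Let $\hat L_b=4\rho_b\sum_{W\text{ probed}}X_W$.
> 3. Let $P_b$ be the block's label transition matrix, averaged over all its random choices. Set $\nu_{b+1}=P_b(A_b,\cdot)$.
> 4. Let $u_b$ minimize $\langle u,\hat L_1+\dots+\hat L_b\rangle+\Psi(u)$ over the simplex.

### 5.2 Regret Analysis

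We first show that a shuffle spreads the label over as much weight as its rule meets.

**Lemma 2.** A shuffle on $I$ is $p$-balanced. Its transition matrix is $\omega Q^++(1-\omega)Q^-$, where $\omega=1/(3\lambda)$, the matrices $Q^\pm$ are stochastic, and $Q^+(i,k)\le3p_k/D_I(i)$.

The proof is in Appendix B. Two distant counted slots of a probe are always separated by a gap of comparable length, up to logarithms. Lemma 2 then limits the correlation between their observations, which gives the central variance bound.

**Lemma 3.** Run a probe on $W$, where $|W|\le2n$, from a label with law $p$. Then $\mathbb EX_W(i)=\sum_{t\in W}\ell_t(a_t(i))$, $\langle p,X_W\rangle\le2|W|$, and
$$\mathbb E\sum_ip_iX_W(i)^2\lesssim|W|^2+\sum_{t\in W}w_t(p).$$

The proof is in Appendix C. The next two lemmas, proved in Appendices D and E, show that a block forgets its initial label and that the weights move slowly.

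**Lemma 4.** The transition matrix $P$ of $m$ consecutive windows with weights $p$ satisfies $|P(i,j)/p_j-1|\le1/T$ for all $i,j$.

**Lemma 5.** Let $u$ and $u'$ minimize $\langle\cdot,L\rangle+\Psi$ and $\langle\cdot,L+\Delta\rangle+\Psi$ over the simplex, where $\Delta\ge0$. Then for all $i$,
$$u_i-u_i'\le\eta u_i\Delta_i,\qquad|\ln(u_i'/u_i)|\le\langle u,\Delta\rangle/\beta.$$

Let $\mathcal E_H$ be the partition of $[T]$ into consecutive intervals of $H$ slots, the last possibly shorter.

**Theorem 6.** For every family and every loss array, SAM satisfies
$$R(T)\lesssim\theta+NH+\frac1\theta\sum_{E\in\mathcal E_H}V(E,n).$$

The proof is in Appendix F. Isolation also limits every other algorithm.

**Theorem 7.** For every family, if $\theta\ge N$ and $V\big([T],\sqrt{\theta/N}\big)\ge20d^3\theta^2$, then $R^*(T)\ge\theta/25$.

The proof is in Appendix G. It hides a small advantage on the stretches where one rule is alone, under a random drift common to all ages. The learner gains information only by entering and leaving these stretches, and each visit has a cost.

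## 6 Minimax Rates

### 6.1 Stationary Rules

Suppose that the process $(a_t(1),\dots,a_t(N))_{t\ge1}$ is stationary and ergodic. Its *isolation time* is
$$\kappa=\max_{|S|\ge2}\ \mathbb E\sum_{i\in S}r_1(i,S).$$
Here and in the next two conditions, waiting times refer to the infinite schedules. Assume $0<\kappa<\infty$. Call $H_0$ an *averaging length* if

1. $\mathbb EV([H_0],\infty)\le2\kappa H_0$, and
2. for some $S$, $\sum_{t\le H_0}\sum_{i\in S}\min\{r_t(i,S),H_0\}\ge\kappa H_0/2$ with probability at least $1/2$.

There are finitely many sets $S$, so by the ergodic theorem every sufficiently large $H_0$ qualifies. For a periodic family, define $\kappa$ by averaging over a period, and take $H_0$ to be the period.

**Theorem 8.** For every such stationary or periodic family, if $\sqrt{\kappa T}\ge20d^{3/2}N(NK+H_0^2)$, then
$$R^*(T)=\tilde\Theta\big(\sqrt{\kappa T}\big).$$

*Proof.* Condition 2 gives $\kappa\le2NH_0$, so the hypothesis implies $T\ge4H_0$.

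For the upper bound, take $\theta=\sqrt{\kappa T}$, and let $H$ be the least multiple of $H_0$ that is at least $2n$. Subadditivity and condition 1 give $\mathbb E\sum_EV(E,n)\le4\kappa T$. Also $NH\le NH_0+2Nn=O(\theta)$, because $\theta\ge N^2K+NH_0$. Now apply Theorem 6.

For the lower bound, consider the first $\lfloor T/H_0\rfloor-1\ge T/(2H_0)$ intervals of length $H_0$. The horizon does not affect their truncated waiting times. Each satisfies the shifted event of condition 2 with probability at least $1/2$. Hence at least a quarter of them do so with probability at least $1/3$, and then $V([T],H_0)\ge\kappa T/16$. On this event, apply Theorem 7 with $\theta=\sqrt{\kappa T}/(20d^{3/2})\ge NH_0^2$. Otherwise use zero losses. ∎

### 6.2 The Adversarial Timing Bandit

The $K$ fixed intervals have an exponentially long common period, but their isolation can be bounded over much shorter stretches. Let $\tau_K$ be the largest number of divisors of an integer in $[K]$. The classical divisor bound gives $\tau_K=K^{o(1)}$.

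**Lemma 9.** For the fixed intervals $1,\dots,K$, if $H\ge K^3$ and $|E|\le H$, then
$$V(E,\infty)\le7\tau_KK^2(1+\ln K)H.$$

The proof, in Appendix H, uses the large sieve.

**Theorem 10.** Against the best fixed interval in $[K]$, on every trace, SAM achieves
$$R(T)\lesssim K\sqrt{\tau_KT}+K^4.$$
There are absolute constants $c,c_0>0$ such that $R^*(T)\ge cK\sqrt T/\log^2T$ for $T\ge c_0K^6$. This holds even against the two intervals $K-1$ and $K$ alone.

*Proof.* Take $\theta=K\sqrt{\tau_KT}$ and $H=\max\{K^3,2n\}$, so that $KH=O(K^4+\theta)$. If $H>T$, the upper bound is trivial. Otherwise it follows from Theorem 6 and Lemma 9.

The intervals $K-1$ and $K$ have different ages in the last $(K-1)^2$ slots of each period of $K(K-1)$ slots. For this pair, $V([T],x)\ge c_1T\min\{x,K^2\}$ with $c_1>0$ absolute. Take $\theta=c_2K\sqrt T/d^2$ with $c_2$ small. For large $c_0$ we have $\theta\ge2$ and $\sqrt{\theta/2}\ge\sqrt{c_2/2}\,K^2/d$. Hence
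$$V\big([T],\sqrt{\theta/2}\big)\ge c_1\sqrt{c_2/2}\,K^2T/d\ge20c_2^2K^2T/d=20d^3\theta^2.$$
Theorem 7 applies with $N=2$. ∎

So on arbitrary traces the $\sqrt T$ growth of [1] survives, while its freedom from polynomial factors in $K$ does not.

### 6.3 Arbitrary Rules

**Corollary 11.** For any family, let $\theta^*=\min\{\theta\ge1:V([T],\sqrt\theta)\le\theta^2\}$. Then
$$N^{-1/3}\theta^*\lesssim R^*(T)+N\lesssim N(N+K)\,\theta^*.$$

*Proof.* Since $r_t(i,S)\le r_t(i,\{i,j\})$ for $j\in S\setminus\{i\}$, summing over pairs gives $\sum_EV(E,n)\le N^2V([T],n)$. Apply Theorem 6 with $\theta=K\theta^*$ and $H=2n$. Then $n\le2K\sqrt{\theta^*}$, so $V([T],n)\le2K(\theta^*)^2$, and the upper bound follows.

For the lower bound, take $\theta=\theta^*/(8d^2N^{1/3})$. We may assume $\theta\ge N$, so that $V([T],\sqrt{\theta^*})=(\theta^*)^2$ by continuity. Then
$$V\big([T],\sqrt{\theta/N}\big)\ge(\theta^*)^2\sqrt{\theta/(N\theta^*)}\ge20d^3\theta^2,$$
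and Theorem 7 applies. ∎

For example, let one rule update in even slots. Let another update in odd slots, and also in a sparse set of even slots with spacing of order $t^\alpha$ near time $t$, where $0\le\alpha\le1/3$. Then $\theta^*$ has order $T^{(1+\alpha)/2}$. Every exponent in $[1/2,2/3]$ therefore occurs.

## 7 Conclusion

Update timing can be learned without a statistical model of the costs, and the regret is set by how long the competing rules stay apart. Several questions remain. Our logarithmic factors are large, and we have not evaluated SAM numerically. Theorem 10 leaves a factor $\sqrt{\tau_K}$ and does not settle horizons below $K^6$. Finally, the learner must be able to track each rule's age. Rules that react to costs visible only while following them lead to the harder problem of stateful policies [11].

## A Proof of Lemma 1

(a) Each of the $|W|(|W|+1)/2$ subintervals $W'$ of $W$ has $\phi_{W'}\ge\phi_W$, and each contributes $\phi_{W'}-1$ to $\sum_{t\in W}w_t(p)$.

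(b) For $x>0$, let $S_x$ contain each $i$ independently with probability $1-e^{-xp_i}$. Say that $i$ is *isolated in $W$* if $i\in S_x$, $|S_x|\ge2$, and $i$ meets no other member of $S_x$ in $W$. This has probability $(e^{xp_i}-1)(e^{-xD_W(i)}-e^{-x})$. Since $y/(e^{xy}-1)$ decreases in $y$,
$$\phi_W-1=\sum_i\int_0^\infty p_i\big(e^{-xD_W(i)}-e^{-x}\big)dx\le\int_0^\infty\frac{\delta}{e^{x\delta}-1}\,\mathbb E\,\#\{i\text{ isolated in }W\}\,dx.$$

Sum over $W=[t,t+u)$ with $t\in E$ and $u\le2n$. The counts add up to at most $V(E,2n)\le2V(E,n)$. They vanish unless $|S_x|\ge2$, which has probability at most $\min\{1,x\}$. Finally,
$$\int_0^\infty\frac{\delta\min\{1,x\}}{e^{x\delta}-1}\,dx\le1-\ln(1-e^{-\delta})\le2\lambda.$$

(c) Write $\phi_W-1=\sum_ip_i(1-D_W(i))/D_W(i)$. Each of $p_i$, $1-D_W(i)$ and $D_W(i)$ is the weight of a fixed set, so each changes by a factor of at most $2$. ∎

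## B Proof of Lemma 2

Condition on $\gamma$. Starting from $p$, riders with label $j$ have mass $2p_j/3$, and seats with label $i$ have density $p_i/3$. Processing $(i,j)$ moves mass $p_is_{ij}/3$ in each direction and refills $J_{ij}$ uniformly. So this law is invariant at every step.

Now start from label $i$. With probability exactly $\omega$, the learner starts in a seat and $\gamma\le D_I(i)<2\gamma$. Let $Q^+(i,\cdot)$ and $Q^-(i,\cdot)$ be the laws of the final label given this event and given its complement.

On the event we have $p_i<2\gamma$, and the intervals $J_{ij}$ cover $[0,1)$. The learner thus becomes a rider with some label $j$, with probability $s_{ij}\le p_j/\gamma$. It then has at most one chance to take a seat with label $k$, and it takes that chance with probability at most $p_k/(2\gamma)$. Once seated again it never moves, because $J_{kj}$ is not reused. Hence
$$Q^+(i,k)\le\frac{p_k}{\gamma}+\frac{p_k}{2\gamma}\le\frac{3p_k}{D_I(i)}.\qquad∎$$

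## C Proof of Lemma 3

Given $U$, the probe is $p$-balanced, so $\mathbb P(a_t=a_t(i)\mid U)=D_{\{t\}}(i)$. This proves unbiasedness. The identity $\sum_ip_i\mathbf 1\{a_t=a_t(i)\}/D_{\{t\}}(i)=1$ gives $\langle p,X_W\rangle\le2|W|$.

**Two trace bounds.** Let $\Gamma$ be stochastic with $p\Gamma=p$. If $0\le B(i,k)\le cp_k/D_I(i)$, then
$$\operatorname{tr}(B\Gamma)\le\sum_i\frac{c}{D_I(i)}\sum_kp_k\Gamma(k,i)=c\,\phi_I.\tag{1}$$

Let $Q_1,\dots,Q_z$ be the shuffle matrices of the pieces $I_1,\dots,I_z$ of a gap. Expand their product according to the first factor of type $Q^+$, and use $(1-\omega)Q_k^-\le Q_k$. Entrywise,
$$Q_1\cdots Q_z\le\omega\sum_kQ_1\cdots Q_{k-1}Q_k^+Q_{k+1}\cdots Q_z+(1-\omega)^zQ_1^-\cdots Q_z^-.$$
We have $N(1-\omega)^z\le Ne^{-\lambda}\le1$. By (1) and cyclicity of the trace,
$$\operatorname{tr}(Q_1\cdots Q_z\Gamma)\le3\omega\sum_k\phi_{I_k}+1\le2\sum_k\phi_{I_k}.\tag{2}$$

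**The second moment.** Fix $U$. Define $\Pi_t(i,k)=p_k\mathbf 1\{a_t(i)=a_t(k)\}/D_{\{t\}}(i)$. This matrix is stochastic and preserves $p$. For counted slots $s\le t$ in $W$, let $P_{s,t}$ be the product of the shuffle matrices between them. Summing over the labels held in slots $s$ and $t$ gives
$$\mathbb E\Big[\sum_ip_i\frac{\mathbf 1\{a_s=a_s(i)\}\,\mathbf 1\{a_t=a_t(i)\}}{D_{\{s\}}(i)\,D_{\{t\}}(i)}\,\Big|\,U\Big]=\operatorname{tr}(P_{s,t}\Pi_t\Pi_s).$$
The conditional second moment is at most $2/\pi^2\le8$ times the sum of these traces.

By (1) with $B=\Pi_t$, the pairs with $t-s<z^2$ contribute at most $z^2\sum_{t\in W}\phi_{\{t\}}$.

For any other pair, choose $h$ with $z^{h+1}\le t-s<z^{h+2}$. Then $1\le h\le\lambda$, since $t-s<T$. The interval $(s+U,t+U]$ contains a multiple of $z^{h+1}$, whose digit $h$ is zero. The corresponding slot belongs to a gap $G$ with $|G|\ge z^h$. This gap lies strictly between $s$ and $t$, and $t-s<z^2|G|$. Assign the pair to $G$ and bound its trace by (2).

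A gap whose pieces have length $|I|$ receives at most $z^4|G|^2=z^6|I|^2$ pairs. The sum of all traces is therefore at most
$$z^2\sum_{t\in W}\phi_{\{t\}}+2z^6\sum_{\text{pieces }I\subseteq W}|I|^2\phi_I\le3z^6\Big(|W|^2+2\sum_{t\in W}w_t(p)\Big).$$
The last step uses Lemma 1(a) and the disjointness of the pieces. ∎

## D Proof of Lemma 4

Let $P_W$ be the transition matrix of one window. It preserves $p$. We first bound its conductance
$$\Phi=\min_{0<p(A)\le1/2}\ \frac1{p(A)}\sum_{i\in A,\,k\notin A}p_iP_W(i,k).$$

In a long window, a swap produces an independent label, so its flow out of $A$ is at least $p(A)/2$. In any other window, $\sum_ip_i(1/D_W(i)-1)\le1/20$, and there are two cases.

- If $p(A)\ge1/5$, the flow of a swap is at least $p(A)(1-p(A))-\sum_ip_i(1-D_W(i))\ge p(A)/2-1/20\ge p(A)/4$.
- If $p(A)<1/5$, then $\sum_{i\in A}p_i/D_W(i)\le1/4$. By Lemma 2, the flow of a shuffle is at least $\omega\sum_{i\in A}p_i\big(1-3p(A)/D_W(i)\big)\ge\omega p(A)/4$.

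Each mode has probability $1/4$, so $\Phi\ge1/(48\lambda)$.

We finish with the standard argument for lazy chains [13], working in $L^2(p)$. Cheeger's inequality [12] states that a reversible chain with conductance $\Phi$ has spectral gap at least $\Phi^2/2$. The reversible chain $(P_W+P_W^*)/2$ has the same cut flows as $P_W$. So $\langle f,f-P_Wf\rangle\ge\Phi^2\|f\|^2/2$ for every $f$ of mean zero.

Write $P_W=\frac14\mathrm{Id}+\frac34P'$, where $\|P'\|\le1$. Expanding the square gives
$$\|P_Wf\|^2\le\|f\|^2-\tfrac12\langle f,f-P_Wf\rangle\le(1-\Phi^2/4)\|f\|^2.$$
Apply this to all $m$ windows, with $f=\mathbf 1_j/p_j-1$. We obtain
$$\Big|\frac{P(i,j)}{p_j}-1\Big|\le\frac{\exp\big(-m/(8\cdot48^2\lambda^2)\big)}{\sqrt{p_ip_j}}\le NTe^{-3\lambda}\le\frac1T.\qquad∎$$

## E Proof of Lemma 5

Both minimizers are interior. Subtracting their optimality conditions gives, for some $\zeta$ and all $i$,
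$$\eta^{-1}\ln(u_i'/u_i)+\beta(1/u_i-1/u_i')=\zeta-\Delta_i.\tag{3}$$
The two terms on the left have the same sign. Some coordinate does not decrease, so $\zeta\ge0$.

If $u_i'<u_i$, then (3) gives $\ln(u_i/u_i')\le\eta\Delta_i$ and $u_i/u_i'-1\le u_i\Delta_i/\beta$. Both claims follow for such $i$.

If $u_i'\ge u_i$, then $\ln(u_i'/u_i)\le\eta\zeta$. In particular, $1-u_i/u_i'\le\eta\zeta$ for every $i$. Multiply (3) by $u_i$ and sum. Since $\sum_iu_i\ln(u_i'/u_i)\le0$, we get $\zeta-\langle u,\Delta\rangle\le\beta N\eta\zeta\le\zeta/2$. Hence $\eta\zeta\le2\eta\langle u,\Delta\rangle\le\langle u,\Delta\rangle/\beta$. ∎

## F Proof of Theorem 6

Assume $H\le T$, since otherwise the bound is trivial. The *nominal loss* in a slot is the loss of the rule named by the label. The actual loss exceeds the nominal loss by at most $K$ per long window. Zeroing the slots where all rules agree does not change the nominal regret.

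**Step 1: window lengths.** Call a window *idle* if it is a single slot in which all rules agree. Since $\phi_{\{t\}}$ is the number of distinct ages in slot $t$, every window of length one is idle. Every other window $W$ has an initial segment $W'$ with $|W'|\ge|W|/2$ and $\phi_{W'}>21/20$. If $W$ lies in block $b$, Lemma 1(a) gives
$$|W|^2\le160\sum_{t\in W}w_t(p_b).\tag{4}$$

Let $l_b\le mH$ be the total length of the non-idle windows of block $b$. Let $v_b$ be the sum of $w_t(p_b)$ over the block. By (4), $l_b^2\le160mv_b$, and the block has at most $160v_b/n^2$ long windows. Windows that start after slot $T$ are idle, so $\sum_bl_b\le2T$.

**Step 2: stability.** We show by induction that
$$\rho_b\le4,\qquad\langle u_{b-1},\hat L_b\rangle\le128l_b,\qquad\Big|\ln\frac{u_b(i)}{u_{b-1}(i)}\Big|\le\frac{128l_b}{\beta}.\tag{5}$$

The earlier cases of (5) show that consecutive iterates before $u_b$ differ by a factor of at most $2$. We have $\rho_1=1$. For $b\ge2$, Lemma 4 gives $\nu_b\ge p_{b-1}/2\ge p_b/4$, so $\rho_b\le4$. Lemma 3 then gives $\langle p_b,\hat L_b\rangle\le32l_b$. Since $u_{b-1}\le2u_{b-2}\le4p_b$, the second claim follows. Lemma 5 gives the third.

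Suppose that blocks $c<b$ both intersect some $E\in\mathcal E_H$. Blocks $c-1,\dots,b-2$ have total length at most $3mH$. As $384/600<\ln2$, (5) gives $p_b/p_c\in[1/2,2]$. Also $w_t=0$ for $t>T$. By Lemma 1(b) and (c), on every sample path,
$$\sum_bv_b\le32\lambda\sum_{E\in\mathcal E_H}V(E,n).\tag{6}$$

**Step 3: the estimates.** Let $\mathbb E_b$ denote expectation given the history up to the start of block $b-1$, with $\mathbb E_1=\mathbb E$. This history determines $p_b$ and $\nu_b$. It also determines the windows of block $b$, because windows depend only on the schedules and the weights. The conditional law of $A_b$ is $\nu_b$. So weighting by $\rho_b$ turns the law of block $b$ into that of a block started from $p_b$.

Let $L_b(i)$ be the loss of rule $i$ in block $b$. Lemma 3, (4), the bound $\rho_b\le4$ and Cauchy–Schwarz over the $m$ windows give
$$\mathbb E_b\hat L_b=L_b,\qquad\mathbb E_b\langle p_b,\hat L_b^2\rangle\lesssim v_b.\tag{7}$$
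Here products of vectors are coordinatewise, and idle windows contribute nothing.

All four modes are balanced. The conditional mean of the block's nominal loss is therefore at most $\langle p_b,L_b\rangle+l_b\|\nu_b-p_b\|_1$. With $l_{-1}=l_0=0$, Lemmas 4 and 5 and (5) give
$$\|\nu_b-p_b\|_1\le1/T+256\eta\, l_{b-2}.$$
These error terms add up to at most $2+256\eta\sum_bl_b^2$.

**Step 4: the weights.** Let $i^*$ be the best rule, and put $u^*=(1-1/T)\mathbf 1_{i^*}+\delta\mathbf 1$. The be-the-leader inequality [14, Lemma 3.1] gives
$$\sum_b\langle u_b-u^*,\hat L_b\rangle\le\Psi(u^*)-\Psi(u_0)\le\eta^{-1}\ln N+\beta N\ln T.$$
Apply Lemma 5 with $\Delta=\hat L_{b-1}+\hat L_b$, where $\hat L_0=0$. Using $u_{b-2}\le2p_b$ and $u_{b-2}\le4p_{b-1}$, we get
$$\sum_b\langle u_{b-2}-u_b,\hat L_b\rangle\le\eta\sum_b\big\langle u_{b-2},\tfrac32\hat L_b^2+\tfrac12\hat L_{b-1}^2\big\rangle\le5\eta\sum_b\langle p_b,\hat L_b^2\rangle.$$

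Add these two bounds and take expectations using (7). Replacing $u_{b-2}$ by $p_b$, and $u^*$ by $i^*$, costs at most $2$ in total. Including the errors of Step 3 and the long windows,
$$R(T)\lesssim\frac1\eta+\beta N+\Big(\eta+\frac K{n^2}\Big)\,\mathbb E\sum_bv_b.$$
Finally, $1/\eta\le\theta+2\beta N$, $\beta\lesssim H$ and $\eta+K/n^2\le2/\theta$. The theorem follows from (6). ∎

## G Proof of Theorem 7

Let $x=\sqrt{\theta/N}\ge1$, and let $S$ attain $V([T],x)$. A *run* of $i\in S$ is a maximal interval $e\subseteq[T]$ in which $i$ meets no other member of $S$. Put
$$\bar e=\min\{|e|,x\},\qquad V_i=\sum_{\text{runs }e\text{ of }i}|e|\,\bar e.$$
Then $\sum_{i\in S}V_i\ge V([T],x)$. Let $i_0$ minimize $V_i$, and let $S'=\{i\in S\setminus\{i_0\}:V_i\ge2\theta x^2\}$. We have
$$\sum_{i\in S'}V_i\ge10d^3\theta^2-2N\theta x^2\ge8d^3\theta^2.\tag{8}$$
For a run $e$ of $i\in S'$, set $\epsilon_e=\theta\bar e/V_i$. Then
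$$\sum_{\text{runs }e\text{ of }i}\epsilon_e|e|=\theta,\qquad\epsilon_e\le\epsilon_e\bar e=\epsilon_e^2V_i/\theta\le1/2.\tag{9}$$

**The losses.** They have three components.

*Signal.* In instance $0$, let $\mu_t(a_t(i))=\epsilon_e$ when $t$ lies in a run $e$ of some $i\in S'$. Let $\mu_t(a)=0$ elsewhere. For $i\in S'$, instance $i$ reverses the sign on the runs of $i$.

*Tolls.* For $t<T$, let $f_t(a)=1$ if no member of $S$ has age $a$ in slot $t$ and then updates. Let $h_t(a)=1$ if none has age $a$ in slot $t$ and then does not update. All other values are $0$, including those with $t\in\{0,T\}$ or $a=0$. Put
$$\chi_t(a)=f_t(a)+h_{t-1}(a-1)-f_{t-1}(a-1)\in[-1,2].$$
Along any schedule, $\sum_t\chi_t(a_t)$ is the number of transitions that no member of $S$ makes at that time.

*Drift.* Following [5], let $t^-$ be $t$ with its lowest binary $1$ removed. Set $\xi_0=0$ and $\xi_t=\xi_{t^-}+\mathcal N(0,\sigma^2)$, with independent increments and $\sigma=1/(2d)$. Each $\xi_t$ is a sum of at most $d$ increments. For each $s$, at most $d$ slots $t\le T$ satisfy $t^-<s\le t$, one for each value of $t-t^-$.

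The loss is
$$\ell_t(a)=\big(\mu_t(a)+\chi_t(a)+\xi_t+5/2\big)/6.$$
It lies in $[0,1]$ once $\xi_t$ is clipped to $[-1,1]$. We first analyze the unclipped game, extending the algorithm arbitrarily to real observations, and we multiply regrets by $6$. The drift is the same at every age, so it cancels from the regret.

**The cost of information.** A *stay* is a maximal interval of slots within one run $e$ of a rule $i\in S'$ during which $a_t=a_t(i)$. Let $Y_i$ be the sum of $\epsilon_e^2$ over the stays on runs of $i$.

Let $R_0$ be the expected regret against $i_0$ in instance $0$. It equals the learner's expected signal plus tolls. A stay that covers its whole run costs $\epsilon_e|e|\ge\epsilon_e\bar e$. Any other stay begins or ends inside its run. That transition pays a toll, because $i$ is the only member of $S$ with its age during the run. Each toll borders at most two stays. By (9),
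$$R_0\ge\sum_{i\in S'}\frac{V_i}{\theta}\,\mathbb E_0Y_i.\tag{10}$$

Let $\Delta_t=2\epsilon_e$ during a stay on a run $e$ of $i$, and $\Delta_t=0$ otherwise. Given the past and the current age, the rescaled observation in slot $t$ is Gaussian with variance $\sigma^2$. Its means in instances $0$ and $i$ differ by $\Delta_t-\Delta_{t^-}$. A stay contains exactly one of $t$ and $t^-$ for at most $2d$ values of $t$. Using $(y-y')^2\le y^2+y'^2$ for $y,y'\ge0$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0\sum_t\frac{(\Delta_t-\Delta_{t^-})^2}{2\sigma^2}\le16d^3\,\mathbb E_0Y_i.\tag{11}$$

**Conclusion.** Suppose $R_0\le\theta/4$. By (8), (10) and (11), some $i\in S'$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $Z\in[0,\theta]$ be the sum of $\epsilon_e$ over all slots in stays on runs of $i$. Then $\mathbb E_0Z\le R_0$, so $\mathbb E_iZ\le3\theta/4$. In instance $i$, the regret against rule $i$ is at least $\theta-\mathbb E_iZ\ge\theta/4$. So some instance has regret at least $\theta/24$ in the original scale.

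It remains to clip the drift. We have $\mathbb P(\max_t|\xi_t|>1)\le2Te^{-2d}\le2T^{-1.88}$, and the realized regret lies in $[-T,T]$. Clipping thus changes the expected regret by at most $4T^{-0.88}$. Since $V([T],x)\le NTx\le T\theta$, the hypothesis forces $T\ge40d^3$, and hence $T\ge2^{14}$. The change is therefore less than $1/300\le\theta/24-\theta/25$. Averaging over the drift yields a fixed loss array with regret at least $\theta/25$. ∎

## H Proof of Lemma 9

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. We use the dual form of the large sieve [15]. If $Y$ is an interval of integers and $\alpha$ ranges over distinct fractions in $[0,1)$ with denominator at most $K$, then
$$\sum_{y\in Y}\Big|\sum_\alpha b_\alpha\,\mathrm e(\alpha y)\Big|^2\le(|Y|+K^2)\sum_\alpha|b_\alpha|^2.$$

Fix $S\subseteq[K]$ with $s=|S|-1\ge1$, and fix $k\in S$. For $j\in S\setminus\{k\}$, put $v_j=j/\gcd(j,k)$. If $v_j$ divides $y$, then the intervals $j$ and $k$ meet in slot $ky+1$. Let $G(y)<K$ be the least $u\ge0$ such that some $v_j$ divides $y+u$. With $y=\lceil(t-1)/k\rceil$, we have $r_t(k,S)\le K+kG(y)$.

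As $t$ ranges over $E$, $y$ ranges over an interval $Y$ and takes each value at most $k$ times. Moreover, $|Y|+K^2\le H/k+2+K^2\le3H/k$. Thus
$$\sum_{t\in E}r_t(k,S)\le KH+k^2\sum_{J=1}^K\#\{y\in Y:G(y)\ge J\}.\tag{12}$$

Fix $J$. Let $F(\alpha)=\sum_{u=0}^{J-1}\mathrm e(\alpha u)$ and $N_q=\#\{j:q\mid v_j\}$. Expanding in additive characters,
$$\sum_j\sum_{u=0}^{J-1}v_j\mathbf 1\{v_j\mid y+u\}=Js+\sum_{q=2}^KN_q\sum_{\substack{0<c<q\\ \gcd(c,q)=1}}F(c/q)\,\mathrm e(cy/q).$$
If $G(y)\ge J$, the left side vanishes, so the double sum on the right has modulus $Js$.

By Parseval's identity, $\sum_{0<c<q}|F(c/q)|^2=J'(q-J')\le qJ$, where $J'=J\bmod q$. Also $qN_q\le K$, since $q\mid v_j$ implies $q\mid j$, and $\sum_qN_q\le s\tau_K$. The large sieve therefore gives
$$\#\{y\in Y:G(y)\ge J\}\le\frac{3H}{k}\cdot\frac{J\sum_qqN_q^2}{J^2s^2}\le\frac{3HK\tau_K}{kJs}.$$

Substitute this into (12) and sum over the $s+1\le\min\{K,2s\}$ choices of $k$. The total is at most
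$$K^2H+6\tau_KK^2(1+\ln K)H\le7\tau_KK^2(1+\ln K)H.\qquad∎$$
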